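# A Moment Barrier for Order-Invariant Key-Value Cache Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

A merged slot in a key-value (KV) cache can store low-order moments of its tokens and answer queries under a surrogate distribution with those moments. Such a slot does not depend on the order of merges, but each additional order of moments multiplies its size by the head dimension $d$. We prove that this cost is unavoidable. Suppose logits and value entries are bounded, and fix $t$. Up to logarithmic factors in memory, no deterministic order-invariant summary with fewer than $\min\{n,d^{t+1}\}$ bits is more accurate, in the worst case over queries and clusters of at most $n$ tokens, than the moments of order at most $t$. This holds for every merge rule and every read-out. It determines the optimal score and value errors, including their constants, and the exact exponent of $d$ needed for a given accuracy. In contrast, order-dependent eviction reaches any fixed accuracy with $\tilde O(d^2)$ bits. On one family of instances eviction needs $n^{o(1)}$ bits and every order-invariant summary needs $n^{1-o(1)}$. The proof uses the reverse Minkowski theorem to find linear structure inside an arbitrary order-invariant summary.

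## 1 Introduction

A cache merging method must decide what to remember about a cluster of tokens before it knows which queries will read the cluster. Anonymous (2027) gave this decision a useful form. The cluster's score is a cumulant generating function and its value is an exponentially tilted mean. One can therefore keep a few power sums and evaluate both quantities under a moment-matching surrogate. Power sums add, so they do not depend on the order in which tokens and slots are combined.

That construction meets an obstacle once keys are not aligned. Even the second moments of the logit distribution require the $d\times d$ key covariance, and the first value correction requires a $d\times d$ cross-covariance. Anonymous (2027) approximate the former isotropically and omit the latter. But power sums are only one kind of order-invariant statistic. Extrema, hashes, counters and sums of learned features are others. Could one of these, with a suitable nonlinear read-out, serve every query more cheaply?

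We show that none can. In the worst case, an order-invariant slot with substantially fewer than $d^{t+1}$ bits knows nothing about the distribution of logits and values beyond its moments of order at most $t$. Our contributions are as follows.

- **A moment barrier.** Take any two distributions whose moments agree to order $t$. Every such slot confuses two clusters that approximately realize these distributions under a common query (Thm. 3.2). For polynomially long contexts this holds even if the slot can read token positions (Thm. 3.4).
- **Optimal errors.** Power sums with a surrogate read-out are minimax optimal among order-invariant schemes (Thm. 3.3). For logits in $[-B,B]$, the optimal value error stays at $\tanh B$ until the slot is nearly large enough to hold a $d\times d$ matrix.
- **Order invariance forces additivity.** Every order-invariant summary has linear structure, already on clusters of near-linear length (Thm. 3.5). On any vocabulary, a summary that handles polynomially long clusters can be replaced by additive features and a surrogate (Thm. 3.6).
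- **A superpolynomial separation from eviction.** Order invariance can raise the required memory from $n^{o(1)}$ to $n^{1-o(1)}$ bits (Thm. 4.2).

The main text states the results and explains the arguments. Full proofs are in the appendix.

## 2 Related Work

**Correcting merged slots.** KeepKV (Tian et al., 2026) compensates for the number of merged tokens. Anonymous (2027) place this correction, a Gaussian correction and two-atom corrections in one family, and prove error bounds under key alignment. We optimize over all order-invariant summaries, without assuming alignment.

**Memory bounds for attention.** For unit keys and queries of norm at most $\rho$, Liberty et al. (2026) obtain nearly optimal coresets of size $\sqrt d\,e^{\rho+o(\rho)}/\varepsilon$. Chen et al. (2026a) give nearly tight streaming bounds by combining moments with coresets. Chen et al. (2026b) observe that real logits occupy a much narrower range than the norms allow, and analyze eviction under bounded similarity. We likewise bound logits rather than norms. Any lower bound that also applies to eviction is at most $\tilde O(d^2)$ bits at fixed accuracy and logit range (Prop. 4.1). Our bounds reach every power of $d$.

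**Polynomial features.** Polynomial approximations of the exponential give additive states for attention (Alman & Song, 2023; Arora et al., 2024). Sui et al. (2026) and Opazo (2026) study the rank or feature dimension needed to imitate softmax attention. Our lower bound assumes neither a factorized read-out nor an additive state. Its hard instance adapts the pattern matrices of Sherstov (2011), with the polynomial designs of Nisan & Wigderson (1994).

**Linear sketches.** Ganguly (2008) and Li et al. (2014) reduce streaming algorithms that support deletions to linear sketches, on very long streams. Jiang et al. (2026) treat streams of polynomial length. Kallaugher & Price (2020) show that such reductions can fail on short or box-constrained streams. Our summaries need not support deletions and may lose information irreversibly, as a maximum does. Gribelyuk et al. (2025) add rows to an integer sketch so that discrete Gaussians on its kernel behave like continuous ones. We use a related idea, although we must first find the lattice.

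## 3 Order-Invariant Merging and Moments

Let $\mathcal T$ be a finite vocabulary of $U$ key-value pairs $(k_a,v_a)\in\mathbb R^d\times\mathbb R^d$, and let $Q$ be a set of queries. We absorb the factor $1/\sqrt d$ into the query and assume throughout that

$$|q^Tk_a|\le B\qquad\text{and}\qquad\|v_a\|_\infty\le1\qquad(q\in Q,\ a\in\mathcal T).$$

A *cluster* is a multiset of tokens, written $x\in\mathbb N^U$, with size $|x|$. Its *profile* at query $q$ and value coordinate $j$ is the distribution of $(\ell,w)=(q^Tk_a,v_{a,j})$ for a uniformly random token $a$ of $x$. A nonempty cluster contributes to attention through its score and value,

$$s^\star(q)=\log|x|+\log\mathbf E[e^\ell],\qquad v_j^\star(q)=\mathbf E[we^\ell]/\mathbf E[e^\ell].\tag{1}$$

**Definition 3.1 (Order-Invariant Scheme):** An order-invariant scheme with $S$ bits and length $n$ assigns one of at most $2^S$ states to each cluster of size at most $n$. Writing $x\equiv y$ for equality of states, we require

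$$x\equiv y\quad\Longrightarrow\quad|x|=|y|\ \text{ and }\ x+x'\equiv y+x'\ \text{ for every cluster }x'\text{ with }|x+x'|\le n.\tag{2}$$

A read-out maps the state and query to estimates $s$ and $v$. The *score error* and *value error* are the suprema of $|s-s^\star|$ and $\|v-v^\star\|_\infty$ over nonempty clusters and queries.

Eqn. 2 holds for any deterministic slot that keeps a token count, is updated token by token, and ends in the same state for every arrival order. We place no restriction on computation. Logarithms are natural, and $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

### 3.1 The Moment Barrier

Call two distributions on $[-B,B]\times[-1,1]$ *$t$-matched* if they agree on

$$\mathbf E[\ell^i]\quad(1\le i\le t)\qquad\text{and}\qquad\mathbf E[w\ell^i]\quad(0\le i<t).\tag{3}$$

For every profile of a cluster, these moments can be computed from the *order-$t$ power sums*: $\sum k^{\otimes i}$ for $i\le t$ and $\sum v\otimes k^{\otimes i}$ for $i<t$. The sums have $O(d^t)$ entries.

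**Theorem 3.2 (Moment Barrier):** Fix an integer $t\ge1$ and $B,\eta>0$. There is $c>0$ such that, for all $n,d\ge2$, some vocabulary and query set have the following property. Let $N=\min\{n,d^{t+1}\}$. Take any order-invariant scheme of length $n$ with

$$S\le cN/\log^4N,$$

and any two $t$-matched distributions $\mu_0,\mu_1$ on $[-B,B]\times\{-1,1\}$. Then there are clusters $x_0\equiv x_1$, a query $q$ and a coordinate $j$ such that the profile of $x_i$ is within Wasserstein-1 distance $\eta$ of $\mu_i$, for both $i=0,1$.

The statement does not involve the exponential, so it also limits merging for any other continuous attention nonlinearity.

The hard vectors have the usual scale: with the factor $1/\sqrt d$ restored, keys and queries have norm $O(\sqrt d)$. A cosine criterion does not exclude them. Adding a common key component that the queries ignore makes all keys pass any fixed threshold below one.

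### 3.2 Optimal Score and Value Errors

Define the uncertainty left by the moments of Eqn. 3 as

$$E_t^s=\tfrac12\sup\left|\log\frac{\mathbf E_{\mu_0}[e^\ell]}{\mathbf E_{\mu_1}[e^\ell]}\right|,\qquad E_t^v=\tfrac12\sup\left|\frac{\mathbf E_{\mu_0}[we^\ell]}{\mathbf E_{\mu_0}[e^\ell]}-\frac{\mathbf E_{\mu_1}[we^\ell]}{\mathbf E_{\mu_1}[e^\ell]}\right|,$$

where the suprema are over $t$-matched pairs. These numbers depend only on $t$ and $B$.

**Theorem 3.3 (Power Sums Are Optimal):** Fix $t\ge1$ and $B,\eta>0$.

1. For every vocabulary and query set, rounded order-$t$ power sums give an order-invariant scheme with $O(d^t\log(nd))$ bits, score error at most $E_t^s+\eta$ and value error at most $E_t^v+\eta$.
2. For some vocabulary and query set, every order-invariant scheme with score error at most $E_t^s-\eta$, or with value error at most $E_t^v-\eta$, uses $\Omega(N/\log^4N)$ bits, where $N=\min\{n,d^{t+1}\}$.

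The optimal read-out considers all surrogates with the stored moments and returns the midpoint of their answers. The error is therefore a staircase in the exponent of the memory budget (Tab. 1). If $t\ge2$, $n\ge d^t$ and $E_t^s<\varepsilon<E_{t-1}^s$, then score error $\varepsilon$ costs $\tilde\Theta(d^t)$ bits. The same statement holds for values. For fixed $B$, the exponent grows as $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

*Table 1: Optimal worst-case errors with $d^\alpha$ bits, as $d\to\infty$ with $n$ a sufficiently large polynomial in $d$. The entries are derived in App. A.3. Both errors are $O(e^{2B}B^t/t!)$.*

| Budget | Optimal statistics | Score error | Value error |
|---|---|---|---|
| $1<\alpha<2$ | count, mean key, mean value | $\frac12\left(\log\frac{\sinh B}{B}+B\coth B-1\right)$ | $\tanh B$ |
| $t<\alpha<t+1$ | order-$t$ power sums | $E_t^s\ge\tanh^{t+1}\frac B{t+1}$ | $E_t^v\ge\tanh^t\frac Bt$ |

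The first row covers the statistics of Anonymous (2027), with the key direction accumulated as a sum. It explains why their general value correction needs a matrix: every order-invariant way of improving on $\tanh B$ by a constant takes nearly $d^2$ bits.

### 3.3 Extension to Distinct Tokens

The clusters in Thm. 3.2 contain repeated tokens. In practice, tokens have distinct positions, which a scheme could use for hashing or sampling. This does not remove the barrier.

**Theorem 3.4 (Positions Do Not Help):** Suppose the tokens of a cluster carry distinct positions in $\{1,\dots,n\}$, and the state may depend on the set of position-token pairs. Require Eqn. 2 only when the added positions are unused in both $x$ and $y$. Then Thm. 3.2 and part 2 of Thm. 3.3 still hold for $n\ge C'd^{6(t+1)}$, where $C'$ depends only on $t$, $B$ and $\eta$.

### 3.4 Order Invariance Forces Additivity

A summary made of $r$ sums cannot detect changes in a subspace of codimension $r$. Our main technical result is that every order-invariant scheme has such a subspace, up to a small perturbation of the counts. Write $z^+$ and $z^-$ for the positive and negative parts of a vector $z$.

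**Theorem 3.5 (Linear Structure):** There is an absolute constant $C$ with the following property. Let $n\ge2$, $L=C\log^3n$ and $2UL\le n$. Every order-invariant scheme with $S$ bits and length $n$ has a subspace $V\subseteq\mathbb R^U$ of codimension at most $CS\log n$ such that, for each $z\in V$ with $\|z\|_1\le n/2$, there are clusters $x_0\equiv x_1$ with

$$x_0-z^+\in[1,L]^U\qquad\text{and}\qquad x_1-z^-\in[1,L]^U.$$

Small equivalent clusters exist by counting, and Eqn. 2 lets us exchange one for another inside a larger cluster. The difficulty is to make many exchanges without running out of any token, when only $L$ spare copies of each are available.

We choose a lattice that balances the information in the state against the lattice's determinant and codimension. Along this lattice, the state reveals little about any one direction. Each round of Gaussian smoothing then shrinks the gradient of every state probability by a factor of four. After $O(\log n)$ rounds, these probabilities are almost constant along $V$.

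Thm. 3.2 follows by applying this to a vocabulary of about $d^{t+1}$ tokens. For a random query, the change in counts that turns $\mu_0$ into $\mu_1$ is an isotropic random vector. It therefore lies close to any subspace of small codimension.

A separate argument applies to arbitrary vocabularies, including exponentially large ones.

**Theorem 3.6 (Surrogates Are Universal):** Let an order-invariant scheme with $S$ bits have errors $\varepsilon_s$ and $\varepsilon_v$ at length $n\ge Ce^{2B}(S\log 2U)^2/\eta$, where $C$ is an absolute constant and $0<\eta\le1$. There is a feature map $\phi:\mathcal T\to\mathbb R^r$ with $r\le S$ and the following property. Any two nonzero weightings $p,p'\in\mathbb R_{\ge0}^U$ with $\sum_ap_a\phi(a)=\sum_ap'_a\phi(a)$ have scores within $2\varepsilon_s+\eta$ and values within $2\varepsilon_v+\eta$, for every query.

Thus one may store the sum of the features and evaluate Eqn. 1 under any surrogate with the same sum. By Carathéodory's theorem, a surrogate with at most $S$ atoms exists. The replacement works for clusters of every size.

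## 4 Comparison with Eviction

The following consequence of standard merge-and-reduce (see Bagchi et al., 2007) shows that the barrier is caused by order invariance.

**Proposition 4.1 (Eviction):** For $0<\varepsilon<1$, a deterministic, order-dependent streaming scheme has score and value errors at most $\varepsilon$ while retaining $\tilde O(de^{4B}/\varepsilon^2)$ weighted tokens. It uses $\tilde O(d^2e^{4B}/\varepsilon^2)$ bits.

For eviction, a smaller fixed error changes a constant factor. For order-invariant merging, it changes the exponent of $d$. If the logit range grows slowly, order-invariant merging gives almost no compression.

**Theorem 4.2 (Separation):** For all large $n$, there are a vocabulary and query set with $d=n^{o(1)}$ and $B=o(\log n)$ on which:

- deterministic eviction has score and value errors at most $0.01$ using $n^{o(1)}$ bits;
- every order-invariant scheme with value error at most $0.99$ uses $n^{1-o(1)}$ bits.

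For comparison, always returning zero has value error at most one. Storing the entire cluster takes $O(n\log n)$ bits on this vocabulary.

## 5 Discussion and Conclusion

Matching moments is the optimal way to build an order-invariant slot that serves every query. Additional statistics do not improve the worst-case error until there is nearly enough memory for the next full order of moments. To do better, a method must use order dependence, accept a chance of failure on each input, or exploit structure in the data beyond bounded logits.

### 5.1 Limitations

**Worst-case guarantees.** The results are asymptotic and do not predict errors on typical activations. They cover a randomized scheme if some seed works for all clusters. They do not cover success with high probability on each fixed cluster, which sampling by a random hash of the position achieves cheaply.

**Routing.** If tokens are assigned to slots in an order-dependent way, our bounds apply to each slot's summary but not to the whole cache.

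**Norms and short contexts.** We measure values entrywise and do not determine the exponent for Euclidean value error. For $n<d^{t+1}$, storing all tokens matches our lower bound up to logarithms on the hard vocabulary. On general vocabularies it costs a further factor of $d$.

## A Derivations and Proofs

### A.1 Linear Structure

We prove Thm. 3.5 using the following published result.

**Theorem A.1 (Reverse Minkowski; Regev & Stephens-Davidowitz, 2024):** If every sublattice of a rank-$r$ lattice $\mathcal L$ has determinant at least one, then $\sum_{\xi\in\mathcal L}e^{-\pi\rho^2\|\xi\|^2}\le3/2$ for $\rho=10(\log r+2)$.

Taking $C$ large makes $n$ large, since $2UL\le n$. With sufficiently large absolute constants $C_1$ and $C_2$, set

$$\delta=n^{-20},\qquad\sigma=C_1\log n,\qquad T=\lceil2\log_2n\rceil+2,\qquad R=\lceil C_2\sigma\sqrt{T\log n}\rceil.$$

Choose $C$ so that $L\ge2(T+2)R+1$.

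**Gaussian estimates.** Let $\Lambda\subseteq\mathbb Z^U$ be a lattice with span $V$ and dual $\Lambda^*\subset V$. Call it *smooth* if every sublattice $M\subseteq\Lambda^*$ has $\det M\ge e^{-\operatorname{rank}M}$. In particular, $\mathbb Z^U$ is smooth. Let $\gamma_s$ be the density of $\mathcal N(0,s^2I)$ on $V$. Poisson summation gives

$$\theta_s(y):=\det\Lambda\sum_{p\in\Lambda}\gamma_s(p-y)=\sum_{\xi\in\Lambda^*}e^{-2\pi^2s^2\|\xi\|^2}e^{2\pi i\xi^Ty}.$$

Suppose $\Lambda$ is smooth and $s\ge\sigma/2$. Every nonzero $\xi\in\Lambda^*$ has norm at least $1/e$. With $\rho=10(\log n+2)$, it therefore satisfies

$$(1+2\pi\|\xi\|)e^{-2\pi^2s^2\|\xi\|^2}\le\delta e^{-\pi\rho^2e^2\|\xi\|^2}.$$

Applying Thm. A.1 to $e\Lambda^*$ yields

$$|\theta_s-1|\le\delta,\qquad\|\nabla\theta_s\|\le\delta.\tag{4}$$

Let $W\in\Lambda$ have probabilities proportional to $\gamma_s(W-y)$. For $g\in V$, completing the square gives

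$$\mathbf E\,e^{g^T(W-y)}=e^{s^2\|g\|^2/2}\,\frac{\theta_s(y+s^2g)}{\theta_s(y)}\le e^{3\delta+s^2\|g\|^2/2}.\tag{5}$$

The upper bound extends to all $g\in\mathbb R^U$ by projection. A union bound over coordinates gives

$$\Pr[\|W-y\|_\infty>R]\le\delta/2\qquad(\sigma/2\le s\le\sigma\sqrt T).\tag{6}$$

The same tail bound holds for continuous Gaussians on $V$.

**Step 1: Choosing the lattice.** Draw $X\in\mathbb Z^U$ with probabilities proportional to $e^{-\|X\|^2/2\sigma^2}$. Let $\tau$ be the state of $X+R\mathbf 1$ if $\|X\|_\infty\le R$, and a special symbol otherwise. Its entropy is at most $2S$.

Among primitive sublattices, meaning those of the form $\Lambda=\mathbb Z^U\cap\operatorname{span}\Lambda$, minimize

$$\Phi(\Lambda)=H(\tau\mid X+\Lambda)+\beta\,(\log\det\Lambda+U-\operatorname{rank}\Lambda),\qquad\beta=\frac1{400\log n}.$$

Here $X+\Lambda$ is the coset containing $X$, and $\det\{0\}=1$. Integer lattices have determinant at least one, and only finitely many primitive ones have bounded determinant. Hence a minimizer exists.

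Let $V$ be its span and $P$ the orthogonal projection onto $V$. Comparison with $\mathbb Z^U$ gives $\operatorname{codim}V\le800S\log n$. If $V=\{0\}$, the theorem holds with $x_0=x_1=\mathbf 1$, so assume otherwise.

For a sublattice $M\subseteq\Lambda^*$, the primitive lattice $\Lambda\cap M^\perp$ has rank $\operatorname{rank}\Lambda-\operatorname{rank}M$. It also satisfies the standard inequality

$$\det(\Lambda\cap M^\perp)\le\det\Lambda\cdot\det M,\tag{7}$$

with equality when $M$ is primitive in $\Lambda^*$. Passing to this lattice cannot increase the entropy term. Minimality thus forces $\log\det M+\operatorname{rank}M\ge0$, so $\Lambda$ is smooth.

**Step 2: The state predicts no direction well.** Put $Y=PX$ and $Z=(\tau,X+\Lambda)$. We claim that

$$\big\|\mathbf E[u^TY\mid Z]\big\|_{L^2}\le\sigma/4\qquad\text{for every unit }u\in V.\tag{8}$$

First let $u=Pc/\|Pc\|$, where $c\in\mathbb Z^U$, $\|c\|\le3n$ and $Pc\ne0$. Then $Pc\in\Lambda^*$. Knowing the coset of $X$ modulo $\Lambda\cap c^\perp$ is equivalent to knowing both $X+\Lambda$ and $c^TX$. Minimality and Eqn. 7 give

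$$I(\tau;c^TX\mid X+\Lambda)\le\beta(\log3n+1)\le1/200.$$

Given $X+\Lambda$, the variables $c^TX$ and $u^TY$ determine each other. Moreover, $Y$ is then distributed as $W-y$ in Eqn. 5, with $s=\sigma$ and some $y$.

Let $K$ be the relative entropy of the law of $u^TY$ given $Z$, with respect to its law given the coset alone. The variational formula for relative entropy gives

$$\lambda\,\mathbf E[u^TY\mid Z]\le K+3\delta+\lambda^2\sigma^2/2\qquad(\lambda\in\mathbb R).$$

Optimizing over $\lambda$ and using $\mathbf EK\le1/200$, we obtain

$$\big\|\mathbf E[u^TY\mid Z]\big\|_{L^2}^2\le2\sigma^2(1/200+3\delta)\le\sigma^2/64.$$

These directions form a $\frac12$-net of the unit sphere of $V$, as one sees by rounding $2nu$ to an integer vector. The left side of Eqn. 8 is a seminorm in $u$. Its maximum on the sphere is at most twice its maximum on the net, which proves the claim.

**Step 3: Smoothing contracts gradients.** Fix $b\in\mathbb Z^U$ and a set $\mathcal S$ of states. For $p\in\Lambda$, let $f(p)=1$ if $b+p$ is a cluster of size at most $n$ with state in $\mathcal S$, and let $f(p)=0$ otherwise. For $1\le j\le T$, define

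$$F_j(y)=\det\Lambda\sum_{p\in\Lambda}f(p)\gamma_{\sigma\sqrt j}(p-y),$$

$$\Omega_j=\{y\in V:\ b+y\ge(j+2)R\mathbf 1,\ \ \mathbf 1^T(b+y)\le n-(j+2)RU\}.$$

Eqn. 4 gives $0\le F_j\le1+\delta$. For $G\sim\mathcal N(0,\sigma^2I)$ on $V$,

$$F_{j+1}(y)=\mathbf EF_j(y+G),\qquad\nabla F_{j+1}(y)=\sigma^{-2}\,\mathbf E[G\,F_j(y+G)].\tag{9}$$

Thus $\|\nabla F_j\|\le1$ everywhere for $j\ge2$. Writing $\kappa_j=\sup_{\Omega_j}\|\nabla F_j\|$, we will prove

$$\kappa_{j+1}\le\kappa_j/4+O(\sqrt\delta)\qquad(2\le j<T).\tag{10}$$

We first record the effect of an exchange. Suppose $x,x'\in[-R,R]^U$ are integer vectors with $x+R\mathbf 1\equiv x'+R\mathbf 1$ and $x'-x\in\Lambda$. If $y\in\Omega_1$ and $\|p-y\|_\infty\le R$, then $b+p$ has size at most $n$ and contains $x+R\mathbf 1$. By Eqn. 2, $f(p+x'-x)=f(p)$. Eqn. 6 bounds the weight of all other $p$, so

$$|F_j(y+x'-x)-F_j(y)|\le\delta.\tag{11}$$

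Now fix $y\in\Omega_{j+1}$ and a unit vector $u\in V$. Put $h(g)=F_j(y+g)-F_{j+1}(y)$, so that $|h|\le2$ and $\mathbf Eh(G)=0$. We need three facts about $h$.

*(i) It has small variance.* If $g\in V$ and $\|g\|_\infty\le R$, then $y+g\in\Omega_j$. The Gaussian Poincaré inequality gives $\mathbf Eh(G)^2\le\sigma^2(\kappa_j^2+\delta)$.

*(ii) We may replace $G$ by $Y$.* Let $\varphi$ be $1$, $F_j(y+\cdot)$ or $F_j(y+\cdot)^2$. Then $\gamma_\sigma\varphi$ is a finite sum $\sum_i\alpha_i\gamma_s(\cdot-m_i)$, with $\alpha_i\ge0$ and $s\in[\sigma/2,\sigma]$. Its coefficients satisfy $\sum_i\alpha_i\le4$ and

$$\sum_i\alpha_i|u^Tm_i|\le\mathbf E[|u^TG|\varphi(G)]\le4\sigma.$$

Sum a component over any translate of $\Lambda$ and multiply by $\det\Lambda$. By Eqn. 4, its mass is within $\delta$ of one. Its first moment about $m_i$ is a value of $s^2\nabla\theta_s$, so has norm at most $\sigma^2\delta$. Conditioning on $X+\Lambda$, normalizing and averaging therefore gives

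$$\mathbf Eh(Y)^2=\mathbf Eh(G)^2+O(\delta),\qquad\mathbf E[u^TY\,h(Y)]=\mathbf E[u^TG\,h(G)]+O(\sigma^2\delta).$$

*(iii) $h(Y)$ is nearly a function of $Z$.* Call an outcome good if $\|X\|_\infty,\|Y\|_\infty\le R$. This has probability at least $1-\delta$. By Eqn. 11, two good outcomes with the same $Z$ have values of $h(Y)$ within $\delta$. Define $h^*(Z)$ using one such outcome, or as zero if there is none. Then $\|h(Y)-h^*(Z)\|_{L^2}=O(\sqrt\delta)$.

To combine these facts, write $A=\mathbf E[u^TY\mid Z]$. The variable $u^TY-A$ is orthogonal to every function of $Z$, and has $L^2$ norm $O(\sigma)$ by Eqn. 5. By Cauchy–Schwarz and Eqn. 8,

$$\begin{aligned}\mathbf E[u^TY\,h(Y)]&=\mathbf E[A\,h(Y)]+\mathbf E[(u^TY-A)(h(Y)-h^*(Z))]\\&\le\frac{\sigma^2}4\kappa_j+O(\sigma^2\sqrt\delta).\end{aligned}$$

Together with (ii) and Eqn. 9, this proves Eqn. 10. Iterating from $\kappa_2\le1$ gives $\kappa_T\le n^{-2}$.

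**Step 4: Finding the clusters.** Given $z\in V$ with $\|z\|_1\le n/2$, set $b=\lceil z^+\rceil+(T+2)R\mathbf 1$. Let $\mathcal S$ consist of the states of $b+p$ for $p\in\Lambda$ with $\|p\|_\infty\le R$. Eqns. 4 and 6 give $F_T(0)\ge1-2\delta$.

For $\lambda\in[0,1]$ we have $z^+-\lambda z=(1-\lambda)z^++\lambda z^-$. Since $UL\le n/2$, the segment from $0$ to $-z$ lies in $\Omega_T$. Hence $F_T(-z)\ge1-2\delta-1/n>1/2$.

By Eqn. 6, some $p'\in\Lambda$ has $f(p')=1$ and $\|p'+z\|_\infty\le R$. Thus $x_1=b+p'$ has the same state as some $x_0=b+p$ with $\|p\|_\infty\le R$. All entries of $x_0-z^+$ and $x_1-z^-$ lie in $[(T+1)R,(T+3)R+1]\subseteq[1,L]$. □

### A.2 The Hard Vocabulary

Take integers $1\le t\le J$ and a prime $D$ with $J+1\le D\le d/(4J)$. Tokens are indexed by the $U=D^{t+1}$ polynomials $a$ of degree at most $t$ over $\mathbb F_D$.

Index $JD$ of the key coordinates by $\{1,\dots,J\}\times\mathbb F_D$. Let $h_\alpha$, for $\alpha\in\mathbb F_D$, be distinct nonconstant columns of a Sylvester–Hadamard matrix of order $d'\in(d/2,d]$, padded with zeros. Define

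$$k_a=\frac1J\sum_{i=1}^Je_{(i,a(i))},\qquad v_a=h_{a(0)},\qquad Q=\{B\zeta:\zeta\in\{-1,1\}^{JD}\}.$$

For $q=B\zeta$ and $j\le d'$, the *pattern* of token $a$ is

$$\omega(a)=(v_{a,j},\zeta_{1,a(1)},\dots,\zeta_{J,a(J)})\in\{-1,1\}^{J+1}.$$

It determines $w=\omega_0$ and $\ell=(B/J)\sum_{i\ge1}\omega_i$. Write $M=2^{J+1}$ for the number of patterns.

**Lemma A.2 (Realizing Two Pattern Distributions):** Let $\nu_0,\nu_1$ be distributions on patterns whose Fourier coefficients agree on all sets of size at most $t$. For every order-invariant scheme with $S$ bits and length $n$, there are $q$, $j$ and clusters $x_0\equiv x_1$ whose pattern distributions are within total variation distance

$$\xi=\sqrt{\frac{2CMS\log n}U}+2\sqrt{\frac MD}+\frac{8UL}n\tag{12}$$

of $\nu_0$ and $\nu_1$, respectively.

*Proof.* We may assume $\xi<1$. Then Thm. 3.5 applies. Let $P$ project onto its subspace $V$.

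Choose $\zeta$ and $j$ independently and uniformly. Each pattern is uniform. The $J+1$ blocks of signs are independent, and signs within a block are pairwise independent. Define

$$p_i(a)=M\nu_i(\omega(a)),\qquad z=p_0-p_1,\qquad\psi=M(\nu_0-\nu_1).$$

Expanding $\psi$ in the Fourier basis gives

$$\mathbf E[z_az_{a'}]=\sum_{I\subseteq\{0,\dots,J\}}\hat\psi(I)^2\,\mathbf 1[a(i)=a'(i)\text{ for all }i\in I].$$

Only sets of size at least $t+1$ contribute, and distinct polynomials agree at no more than $t$ points. Hence $\mathbf E[zz^T]$ is the identity matrix times $\mathbf E[\psi^2]\le2M$. It follows that

$$\mathbf E\|z-Pz\|_1/U\le\sqrt{2M\operatorname{codim}(V)/U}.$$

Let $\mathcal H(p)$ be the histogram of patterns with token weights $p$. Partition the polynomials into groups of $D$ that differ by constants. Within each group the patterns are pairwise independent. The fraction of all tokens with a given pattern therefore has mean $1/M$ and standard deviation at most $1/\sqrt{MD}$. Consequently,

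$$\mathbf E\|\mathcal H(p_i)/U-\nu_i\|_1\le\sqrt{M/D}.$$

We can thus fix $\zeta$ and $j$ with

$$\frac{\|z-Pz\|_1}U+\sum_{i=0}^1\left\|\frac{\mathcal H(p_i)}U-\nu_i\right\|_1\le\xi-\frac{8UL}n.$$

In particular, $\|Pz\|_1\le3U$. Put $\lambda=n/(8U)$ and apply Thm. 3.5 to $\lambda Pz$. Add $\lfloor\lambda\min(p_0,p_1)\rfloor$ to both resulting clusters, and call the new clusters $x_0$ and $x_1$. Then

$$\|x_i-\lambda p_i\|_1\le\lambda\|z-Pz\|_1+UL.$$

Their sizes are at most $2\lambda U+UL\le n$, so $x_0\equiv x_1$. Also $\|\mathcal H(x_i)/(\lambda U)-\nu_i\|_1\le\xi$. Normalizing the histogram at most doubles this distance, and total variation is half the $\ell_1$ distance. □

**Proof of Thm. 3.2.** Use the $\ell_1$ metric on $(\ell,w)$, and put $J=\max\{t,\lceil(2B/\eta)^2\rceil\}$. To define $\nu_i$, draw $(\ell,w)\sim\mu_i$ and set $\omega_0=w$. Then draw $\omega_1,\dots,\omega_J$ as conditionally independent signs of mean $\ell/B$.

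The Fourier coefficients on nonempty sets of size at most $t$ are rescalings of the moments in Eqn. 3, so they agree. The profile induced by $\nu_i$ is within Wasserstein distance $B/\sqrt J\le\eta/2$ of $\mu_i$. The space has diameter $2B+2$, so it suffices to obtain $\xi\le\xi_0:=\min\{1,\eta/(4B+4)\}$ in Lemma A.2.

Restrict the scheme to length $N$, so that $L=C\log^3N$. By decreasing $c$, we may assume that $N$ exceeds any fixed constant. Let $D$ be the largest prime with $D\le d/(4J)$ and $24D^{t+1}L\le\xi_0N$. Bertrand's postulate gives $U=\Omega(N/\log^3N)$.

For large $N$, we have $D\ge J+1$, and the last two terms of Eqn. 12 are each at most $\xi_0/3$. The first is also at most $\xi_0/3$ if $S\le cN/\log^4N$ and $c$ is small enough. □

### A.3 Optimal Errors

**Proof of Thm. 3.3, part 1.** Choose from the keys a basis of their span with maximum volume. By Cramer's rule, every key has coordinates in $[-1,1]$ in this basis. A query acts through its inner products with the basis, which lie in $[-B,B]$.

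For a constant integer $K$, round key coordinates to multiples of $1/(Kd)$ and value entries to multiples of $1/K$. Store the order-$t$ power sums of the rounded tokens exactly. Each of the $O(d^t)$ entries is a multiple of $(Kd)^{-t}$ of magnitude at most $n$. This gives the memory bound and Eqn. 2.

Rounding changes each logit by at most $B/K$. The state therefore determines every moment in Eqn. 3 to within $O(1/K)$. For the score and each value coordinate, return the midpoint of the range of Eqn. 1 over distributions consistent with these estimates.

Distributions on $[-B,B]\times[-1,1]$ form a weakly compact set, and all the functionals involved are continuous. As $K\to\infty$, every limit of pairs consistent with common estimates is $t$-matched. Hence some $K$ depending only on $t,B,\eta$ gives both error bounds. □

**Proof of part 2.** Take a $t$-matched pair whose half-gap in the relevant functional exceeds its supremum minus $\eta/2$. Replace $w$ by a random sign with conditional mean $w$. This preserves Eqns. 1 and 3.

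Both functionals are Lipschitz in Wasserstein distance, with constants depending only on $B$. Apply Thm. 3.2 with a sufficiently small tolerance. Below its memory threshold, two clusters have the same size and state, but their correct answers differ by more than twice the permitted error. This is a contradiction. □

**The entries of Tab. 1.** Given $\mathbf E\ell=m$, convexity shows that the range of $\mathbf Ee^\ell$ is exactly $[e^m,\ \cosh B+m\sinh(B)/B]$. The log ratio of the endpoints is largest at $m=1-B\coth B$, which gives $E_1^s$.

If $w$ is a sign with mean $\tanh\theta$, tilting changes its log-odds by at most $2B$. Its tilted mean thus lies in $[\tanh(\theta-B),\tanh(\theta+B)]$, so $E_1^v\le\tanh B$.

For the lower bounds, take $J$ uniform signs and set $\ell=(B/J)\sum_i\omega_i$ and $\chi=\prod_i\omega_i$. Then

$$\mathbf E[\chi\ell^i]=0\quad(i<J),\qquad\mathbf E[\chi e^\ell]/\mathbf E[e^\ell]=\tanh^J(B/J).\tag{13}$$

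Taking $J=t$ and $w=\pm\chi$ gives the bound on $E_t^v$, including $E_1^v=\tanh B$. Taking $J=t+1$ and $w=1$, and conditioning on $\chi=\pm1$, gives the bound on $E_t^s$.

Finally, Taylor's theorem shows that Eqn. 3 determines $\mathbf Ee^\ell$ and $\mathbf E[we^\ell]$ to within $e^BB^t/t!$. Since $\mathbf Ee^\ell\ge e^{-B}$, both errors are $O(e^{2B}B^t/t!)$.

### A.4 Distinct Positions

**Proof of Thm. 3.4.** Let $N=d^{t+1}$, and use the vocabulary of Thm. 3.2 at length $N$ and tolerance $\eta/2$. We may assume $U,S\le N$. Put $\xi=\min\{1,\eta/(8B+8)\}$, $W=\lceil N^2/\xi\rceil$ and $p=NW$. Give each token $a$ its own block of $2S^2p$ positions. This uses $O(N^6/\xi)$ positions in total.

Consider the clusters formed by placing $a$ at exactly $S$ positions of its block. At least

$$2^{-S}\binom{2S^2p}S\ge(Sp)^S>S!\,(p-1)^S$$

of them share a state. The sunflower lemma (Erdős & Rado, 1960) says that any family of more than $S!(p-1)^S$ sets of size $S$ contains $p$ sets with a common pairwise intersection. We obtain a core and $p$ disjoint petals of a common size in $[1,S]$. The core together with any one petal always has the same state.

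In a cluster containing the core, Eqn. 2 allows any petal to be exchanged for an unused one. The state of a cluster consisting of all $U$ cores and some petals therefore depends only on the number of petals for each token.

For each token, form $N$ groups with equally many petals, each containing between $W$ and $W+S$ positions. Represent $x\in\mathbb N^U$, with $|x|\le N$, by all the cores and $x_a$ groups for each $a$. Assign to $x$ the resulting state together with $|x|$. This uses at most $2S$ bits. It satisfies Eqn. 2, because $x$ and $y$ can use initial groups while $x'$ uses final groups.

Apply Thm. 3.2 to this scheme, with $c$ halved. The two resulting clusters have representations with the same original state. Representing a nonempty $x$ changes its profile in total variation by at most $(US+S|x|)/(W|x|)\le2\xi$. The change in Wasserstein distance is thus at most $\eta/2$. Part 2 of Thm. 3.3 follows as before. □

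### A.5 Additive Features for Any Vocabulary

**Proof of Thm. 3.6.** For $A\subseteq\mathcal T$ with $|A|\le n$, define

$$V_A=\operatorname{span}\{x-y:\ x,y\in\{0,1\}^A,\ x\equiv y\}.$$

These spaces increase with $A$, and their vectors have coordinate sum zero. Moreover, $\dim(\mathbb R^A/V_A)\le S$. Indeed, if $r$ coordinate vectors are independent in the quotient, their $2^r$ subset sums have distinct states. Call $a$ *pinned* in $A$ if every vector of $V_A$ vanishes at $a$. At most $S$ elements are pinned.

*Constructing the features.* Start with all tokens remaining and with $\Gamma$ empty. Suppose at least $2S$ tokens remain. A random element of a random $2S$-subset of them is pinned with probability at most $1/2$. So some $(2S-1)$-subset $A_0$ has the property that at least half of the other remaining tokens $a$ are unpinned in $A_0\cup\{a\}$. Add $A_0$ to $\Gamma$, and remove both $A_0$ and those tokens.

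Repeat until fewer than $2S$ tokens remain, and add these to $\Gamma$. Then $|\Gamma|\le2S\log_2(2U)$. Every token $a$ has a vector $g_a\in\mathbb R^\Gamma$ with $e_a-g_a\in V_{\Gamma\cup\{a\}}$. Let $\phi(a)$ be the image of $g_a$ in $\mathbb R^\Gamma/V_\Gamma$, which has dimension $r\le S$.

*Reducing the supports.* Let $p,p'$ have equal feature sums, and fix $q$ and $j$. By Carathéodory's theorem, each can be replaced by a weighting on at most $r+2$ tokens with the same sums of $\phi$, $e^\ell$ and $we^\ell$. Let $A$ consist of $\Gamma$ and these two supports, and put $h=|A|=O(S\log2U)$. Then $p'-p\in V_A$. In particular the masses agree, and we may scale both to $n/2$.

*Connecting the weightings.* Write $p'-p=\sum_ic_iz_i$, using at most $h$ of the differences that generate $V_A$. Start at $x=\lfloor p\rfloor+(h+2)\mathbf 1_A$. Follow $x+\sum_i\lfloor\theta c_i\rfloor z_i$ as $\theta$ increases from zero to one, changing one coefficient at a time.

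Each visited point is within $h$ of $x+\theta(p'-p)$ in every coordinate, so it contains every token of $A$. Its size is $|x|\le n$. By Eqn. 2, every step preserves the state. We reach a cluster $y\equiv x$ with

$$0\le x-p,\ y-p'\le(2h+3)\mathbf 1_A.$$

The added tokens carry an $O(h^2e^{2B}/n)$ fraction of the attention mass. They change scores and values by at most $\eta/2$ when $C$ is large enough. The scheme gives $x$ and $y$ the same answers, so the triangle inequality completes the proof. □

### A.6 Eviction and the Separation

**Proof of Prop. 4.1.** In the coordinates of App. A.3, $Q$ has a subset of size $(O(1+Bdm))^d$ that approximates the logits of every query to within $1/m$. Given $2m$ tokens, pair them, keep a random token from each pair, and double its weight. By Hoeffding's inequality and a union bound, some choice changes the sums of $e^\ell$ and $v_je^\ell$, for all $q$ and $j$, by at most

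$$\Delta=O\big(e^B\sqrt{md\log(2+Bdm)}\big).$$

Use the first such choice in a fixed ordering. Keep a buffer for each weight $2^i$. Whenever a buffer reaches $2m$ tokens, halve it and move the survivors to the next buffer.

After $n'\le n$ arrivals, each level has contributed error at most $n'\Delta/(2m)$. There are $O(\log n)$ levels, and the true attention mass is at least $n'e^{-B}$. Hence $m=\tilde O(de^{4B}/\varepsilon^2)$ gives errors at most $\varepsilon/2$. Replacing each token by a fixed representative of its cell in a sufficiently fine grid adds error at most $\varepsilon/2$. Each token then takes $\tilde O(d)$ bits. □

**Proof of Thm. 4.2.** Use App. A.2 with $t=J=\lceil(\log n)^{1/3}\rceil$ and $B=J\log J$. Let $D$ be the largest prime with $D^{J+1}\le e^{-4B}n/L$, and let $d=4JD$. Then

$$U=n^{1-o(1)},\qquad\log D=(1+o(1))(\log n)^{2/3}.$$

Both $d$ and $e^B$ are $n^{o(1)}$, so Prop. 4.1 gives the first claim.

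Let $\omega_1,\dots,\omega_J$ be uniform, and define $\nu_0,\nu_1$ by $\omega_0=\pm\prod_{i\ge1}\omega_i$. Their Fourier coefficients differ only on the full set. By Eqn. 13, their values are $\pm\tanh^J(\log J)=\pm(1-o(1))$.

If $S\le e^{-8B}U/\log n$, Lemma A.2 applies with $\xi=O(e^{-3B})$. A change of $\xi$ in total variation changes the value by $O(e^{2B}\xi)=o(1)$. Two clusters with the same state therefore have values $2-o(1)$ apart, and the value error is $1-o(1)$. Since $e^{-8B}U/\log n=n^{1-o(1)}$, the second claim follows. □
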